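\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}

\begin{document}
\title{Quasi-Variational Inequalities with a Known Moving Set:\\ A Nearly Quadratic Lower Bound for Strongly Monotone Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adly, Cojocaru and Le solve the quasi-variational inequality with operator $f$ and moving set $C+v(x)$ to relative accuracy $\varepsilon$ with $O(\kappa^2\log(\kappa/\varepsilon))$ evaluations of $f$, where $\kappa$ is the condition number of the strongly monotone pair $(f,\Id-v)$. For a fixed set, acceleration replaces $\kappa^2$ by $\kappa$. We show that for pairs the exponent $2$ cannot be lowered in general, even if the moving set is completely known. For every fixed Lipschitz bound $l>1$ on $v$, every $\delta\in(0,1)$ and all large $\kappa$, any randomized algorithm that uses values of $f$ needs $\kappa^{2-\delta}\log_2(1/(2\varepsilon))$ of them in sufficiently high dimension. In contrast, a linear dependence on $\kappa$ is attainable when $v$ is linear or when $l<1$ is fixed.
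\end{abstract}

\section{Introduction}
Moreau's sweeping process models a point dragged by a moving convex set in a Hilbert space $H$. When the set $K(x)=C+v(x)$ is driven by the state and a force $-f$ acts on the point, the equilibria are the solutions of the quasi-variational inequality (QVI)
\begin{equation}\label{qvi}
0\in f(x^*)+{\rm N}_{C+v(x^*)}(x^*).
\end{equation}
Let $f$ be $L$-Lipschitz and $v$ be $l$-Lipschitz. Nesterov and Scrimali \cite{NS} treated \eqref{qvi} for strongly monotone $f$ and small $l$. Wachsmuth \cite{W} and Adly and Le \cite{AL} reduced it to a variational inequality through the substitution $y=x-v(x)$. Adly, Cojocaru and Le \cite{ACL} then removed both the monotonicity of $f$ and the smallness of $l$. They ask only that $\Id-v$ have a Lipschitz inverse and that the \emph{pair} $(f,\Id-v)$ be $\gamma$-strongly monotone. Their modified catching-up algorithm is
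\begin{equation}\label{alg}
x_{i+1}=(\Id-v)^{-1}\,{\rm proj}_C\big(x_i-v(x_i)-hf(x_i)\big),\qquad h=\gamma/L^2 .
\end{equation}
The inverse is automatically $(L/\gamma)$-Lipschitz, so \cite[Theorem 5]{ACL} gives
\begin{equation}\label{upper}
\|x_N-x^*\|\le \kappa\,(1-\kappa^{-2})^{N/2}\,\|x_0-x^*\|,\qquad \kappa:=\frac{L(1+l)}{\gamma}.
\end{equation}

For $v=0$, \eqref{alg} is the projected gradient method, and its factor $\kappa^2$ is wasteful. Extrapolation reduces it to $\kappa$ \cite{NS,T}, in agreement with known lower bounds \cite{D,ZHZ}. One would expect the same improvement for pairs, especially since $v$ is part of the model and may be given by a formula. Later work has produced proximal, inertial and Tseng-type methods for monotone pairs \cite{LDT,LMT1,LMT2}, and other methods for moving sets and transformed states \cite{JSS,SJ}. We know of no method in this literature that improves the exponent in \eqref{upper} under the same hypotheses, and of no lower bound that is superlinear in $\kappa$.

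We prove that no dimension-free improvement of the exponent exists. Fix $l>1$ and $\delta\in(0,1)$. For all large $\kappa$ and every $N$, we construct in a space of large finite dimension \emph{one} explicit map $v$ and a family of operators $f$, all with condition number at most $\kappa$. After $N$ evaluations of a random member of the family, the output $\hat x$ of any randomized algorithm satisfies
\[
\|\hat x-x^*\|\ge \tfrac12\,2^{-N/\kappa^{2-\delta}}\,\|x_0-x^*\|
\]
with probability at least $0.99$ (Theorem \ref{main}). All computations involving only $v$ and $C$ are free. The conclusion fails if $v$ is required to be linear, or if $l<1$ is fixed (Proposition \ref{fast}).

The closest result in spirit is that of Dragomir, Taylor, d'Aspremont and Bolte \cite{DTAB}, who showed that Bregman gradient methods cannot be accelerated. There the reference function is accessed through oracles and is built together with the hard objective. We use the classical device of a hidden chain that is revealed one step per query \cite{NY}, with thresholds to handle randomized algorithms \cite{WS,CDHS}. The new difficulty is that a map $v$ adapted to one chain would disclose that chain. We therefore adapt a single $v$ to all the paths of a tree of depth $n$. The main step is a bijection that shrinks the indicator vector of every path from length about $\sqrt n$ to length $1$, and in whose coordinates all the hard operators keep small Lipschitz constants. This gives $\kappa\approx\sqrt n$, while finding the path takes $n$ evaluations.

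Section 2 fixes the setting. Section 3 constructs the bijection and Section 4 the operators. The lower bound is proved in Section 5. Section 6 treats the two cases that can be accelerated, and Section 7 lists what remains open.

\section{Notation and Mathematical Background}
We write ${\rm N}_C$ for the normal cone to $C$, ${\rm proj}_C$ for the projection, and $t^+=\max(t,0)$. The hypotheses of \cite{ACL} are the following.

\medskip
\noindent\textbf{Assumption 1}: $C\subset H$ is nonempty, closed and convex, $v:H\to H$ is $l$-Lipschitz, and $w:=\Id-v$ is a bijection with a Lipschitz inverse.

\smallskip
\noindent\textbf{Assumption 2}: $f:H\to H$ is $L$-Lipschitz.

\smallskip
\noindent\textbf{Assumption 3}: $(f,w)$ is $\gamma$-strongly monotone, that is,
\[
\langle f(x)-f(x'),w(x)-w(x')\rangle\ge\gamma\|x-x'\|^2\qquad\forall\,x,x'\in H.
\]
Under these assumptions \eqref{qvi} has exactly one solution \cite[Lemma 2]{ACL}.

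\begin{definition}
An \emph{algorithm with $N$ evaluations} selects $N$ points of $H$ in turn, receives the exact value of $f$ at each of them, and returns a point $\hat x$. Each selected point, and $\hat x$, is a measurable function of the earlier answers and of a random seed independent of $f$. These functions may depend in any way on $C$, $v$ and the constants.
\end{definition}

A map between Euclidean spaces is called \emph{piecewise affine} (PA) if it is continuous and is affine on each of finitely many polyhedra that cover the space. Compositions of PA maps and inverses of PA bijections are PA. A statement holds at \emph{generic} $y$ if it holds outside a finite union of hyperplanes. In particular, at generic $y$ we may assume that the coordinates of $y$ are distinct and that finitely many given PA maps are affine near $y$. The letter $D$ denotes the derivative at $y$.

\begin{lemma}\label{global}
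Let $X$ be a PA bijection of a Euclidean space and $g$ a PA map of that space into itself. Suppose that, at generic $y$ and for all $s$,
\[
\|s\|\le c_1\|DXs\|,\qquad \|Dg\,s\|\le c_2\|DXs\|,\qquad \langle Dg\,s,s\rangle\ge c_3\|DXs\|^2 ,
\]
with $c_1,c_2,c_3>0$. Then $X^{-1}$ is $c_1$-Lipschitz, $g\circ X^{-1}$ is $c_2$-Lipschitz, and the pair $(g\circ X^{-1},X^{-1})$ is $c_3$-strongly monotone.
\end{lemma}
\begin{proof}
The two maps are PA, and their derivatives have norms at most $c_1$ and $c_2$ almost everywhere. If $y$ is generic, then $y+ts$ is generic for all but finitely many $t$. Jensen's inequality gives
\[
\langle g(y+s)-g(y),s\rangle\ge c_3\int_0^1\|DX(y+ts)s\|^2dt\ge c_3\|X(y+s)-X(y)\|^2 .
\]
By continuity, the inequality between the outer terms holds for every $y$.
\end{proof}

\section{Construction of the Moving Set}
\subsection{Blocks and rays}
Fix integers $k\ge1$, $R\ge2$, $m\ge2$, and put $n=R^k$. We consider words $c$ over the alphabet $\{1,\dots,m\}$ and denote their length by $|c|$. Let
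\[
\cI=\{(j,c):\ 0\le j\le k,\ \ 1\le |c|\le n,\ \ R^j\text{ divides }|c|\},\qquad E=\R^{\cI}.
\]
We call $j$ the \emph{level} of the index $(j,c)$, and write $e_{(j,c)}$ for the corresponding basis vector.

Let $a$ be a word, possibly empty, whose length is less than $n$ and divisible by $R^j$. The \emph{$j$-block with root $a$} is the set $J$ of all $(i,c)\in\cI$ such that $i\le j$ and $c$ extends $a$ by at least one and at most $R^j$ letters. Its \emph{exits} are the words $\sigma$ that extend $a$ by exactly $R^j$ letters, and its \emph{keys} are the indices $(j,\sigma)$. Blocks of the same level are disjoint, every index is a key of exactly one block, and $\cI$ is the only $k$-block. For $j\ge1$, $J$ is the disjoint union of its keys and of the $(j-1)$-blocks it contains, which we call its \emph{sub-blocks}.

The \emph{ray} $\one_{J,\sigma}$ is the indicator vector of those $(i,c)\in J$ for which $c$ is a prefix of $\sigma$. If $j\ge1$, let $\sigma_i$ be the prefix of $\sigma$ of length $|a|+iR^{j-1}$, and let $I_i$ be the sub-block with root $\sigma_{i-1}$. Then
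\[
\one_{J,\sigma}=e_{(j,\sigma)}+\sum_{i=1}^R\one_{I_i,\sigma_i},\qquad \|\one_{J,\sigma}\|^2=1+R+\dots+R^j\le 2R^j .
\]

\begin{definition}
Let $y\in\R^J$. A key of $J$ is the \emph{leader} of $J$ if $y$ is strictly larger there than at all other keys of $J$. The block $J$ is \emph{aligned with $\sigma$} if every index in the support of $\one_{J,\sigma}$ is the leader of the block of which it is a key. In this case we say that $J$ is \emph{aligned} and write $\one_J=\one_{J,\sigma}$.
\end{definition}

For $j\ge1$, $J$ is aligned with $\sigma$ exactly when $(j,\sigma)$ is its leader and each $I_i$ is aligned with $\sigma_i$. Given $y$, we define a norm on $\R^J$ in which the rays of aligned blocks have length at most one:
\begin{equation}\label{norm}
|s|_J^2=\min\Big\{\|r\|^2+\sum_B\alpha_B^2:\ s=r+\sum_B\alpha_B\one_B\Big\}.
\end{equation}
Here $B$ runs over the aligned blocks of level at least $1$ contained in $J$, including $J$ itself if it is one of them. We write $|s|_y$ for $|s|_{\cI}$. Rays of distinct blocks of one level are orthogonal, so the Cauchy--Schwarz inequality gives
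\begin{equation}\label{size}
\|s\|^2\le\Big(1+\sum_{j=1}^k2R^j\Big)|s|_y^2\le 4n\,|s|_y^2 .
\end{equation}

\subsection{A change of variables}
We now build a bijection whose derivative measures the norm $|\cdot|_y$. Put
\[
\lambda=\sqrt{1+\ln R},\qquad \Gamma=(3\lambda)^{k+1},\qquad A_j=\sqrt R\,(9\Gamma)^j .
\]
For $d\in\R^R$, let $d_{(1)}\ge\dots\ge d_{(R)}\ge0$ be the numbers $d_i^+$ in decreasing order. For $t\ge0$ set
\[
\Psi(t,d)=\sum_{i=1}^R\big(\sqrt i-\sqrt{i-1}\big)\min(t,d_{(i)}).
\]
This is the Lorentz $\ell^{2,1}$ norm of a truncation of $d$. It vanishes at $t=0$, is nondecreasing in $t$, and is constant for $t\ge d_{(1)}$. It is $\lambda$-Lipschitz in $d$, because sorting is nonexpansive and $(\sqrt i-\sqrt{i-1})^2\le1/i$. If $t>0$ differs from every $d_i$, then
\begin{equation}\label{slope}
\partial_t\Psi(t,d)=\sqrt{\#\{i:d_i>t\}} .
\end{equation}

\begin{lemma}\label{chart}
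For each $j$-block $J$ there is a PA bijection $X_J$ of $\R^J$ with $X_J(0)=0$, and for each exit $\sigma$ there is a $(3\lambda)^{j+1}$-Lipschitz PA function $\varphi_{J,\sigma}:\R^J\to\R$, such that:
\begin{itemize}
\item[\rm(a)] $\varphi_{J,\sigma}(x+\tau e_{(j,\sigma)})=\varphi_{J,\sigma}(x)-\tau$ for all $x$ and all $\tau\in\R$;
\item[\rm(b)] $J$ is aligned with $\sigma$ at $y$ if and only if $\varphi_{J,\sigma}(X_J(y))<0$;
\item[\rm(c)] in that case $X_J(y+\tau\one_{J,\sigma})=X_J(y)+\tau e_{(j,\sigma)}$ for all $\tau\ge0$.
\end{itemize}
\end{lemma}
\begin{proof}
For $j=0$ take $X_J=\Id$ and $\varphi_{J,\sigma}(x)=\max_{\sigma'\ne\sigma}x_{(0,\sigma')}-x_{(0,\sigma)}$.

Let $j\ge1$. Write $y=(y',\eta)$, where $\eta=(\eta_\sigma)$ lists the values at the keys, and abbreviate $e_\sigma=e_{(j,\sigma)}$. Let $Z$ be the product of the maps $X_I$ over the sub-blocks $I$. For an exit $\sigma$ put
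\[
\xi_\sigma=\sum_{i=1}^Re_{(j-1,\sigma_i)},\qquad d^\sigma(z)=\big(\varphi_{I_i,\sigma_i}(z|_{I_i})\big)_{i=1}^R .
\]
The map $d^\sigma$ is $(3\lambda)^j$-Lipschitz, since the $I_i$ are disjoint. Let $\sigma$ maximize $\eta$, and let $t\ge0$ be the \emph{gap} of $\eta$, that is, the difference between its two largest entries. Define $X_J(y)=(z,\zeta)$ by
\begin{equation}\label{X}
z=Z(y')-t\,\xi_\sigma,\qquad \zeta=\eta+\Psi\big(t,d^\sigma(z)\big)\,e_\sigma .
\end{equation}
If the maximizer is not unique, then $t=0$ and its choice does not matter. Hence $X_J$ is PA and $X_J(0)=0$.

The vector $\zeta$ has the same maximizers as $\eta$, and its gap is $t+\Psi(t,d^\sigma(z))$. For fixed $z$ and $\sigma$, this is an increasing bijection of $[0,\infty)$ in the variable $t$. Thus every $(z,\zeta)$ has exactly one preimage: we read off $\sigma$, then $t$, then $\eta$, and finally $y'=Z^{-1}(z+t\xi_\sigma)$.

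For any exit $\sigma$, with $d=d^\sigma(z)$, define
\[
\varphi_{J,\sigma}(z,\zeta)=\max_{\sigma'\ne\sigma}\zeta_{\sigma'}-\zeta_\sigma+d_{(1)}+\Psi(d_{(1)},d).
\]
The last term equals $\sum_i(\sqrt i-\sqrt{i-1})d_{(i)}$. So the Lipschitz constant is at most $\sqrt2+(1+\lambda)(3\lambda)^j\le(3\lambda)^{j+1}$, and (a) is clear.

We have $\varphi_{J,\sigma}(X_J(y))<0$ exactly when $(j,\sigma)$ is the leader and $t>d_i$ for every $i$. When $(j,\sigma)$ is the leader, (a) for $I_i$ gives
\begin{equation}\label{bad}
d_i-t=\varphi_{I_i,\sigma_i}\big(X_{I_i}(y|_{I_i})\big).
\end{equation}
Hence (b) follows from (b) for the blocks $I_i$.

Finally, suppose that $J$ is aligned with $\sigma$. Adding $\tau\one_{J,\sigma}$ to $y$ adds $\tau$ to $t$ and $\tau\xi_\sigma$ to $Z(y')$. So $z$ does not change, and neither does $\Psi(t,d)$, because $t>d_{(1)}$. This proves (c).
\end{proof}

In the next estimate it is essential that the factor $\sqrt R$ occurs once, and not once per level.

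\begin{lemma}\label{metric}
For every $j$-block $J$, at generic $y$ and for all $s\in\R^J$,
\[
A_j^{-1}|s|_J\le\|DX_J\,s\|\le A_j|s|_J .
\]
\end{lemma}
\begin{proof}
The case $j=0$ is trivial. Let $j\ge1$ and keep the notation of \eqref{X}. By Lemma \ref{chart}(a), the zero set of the PA function on the right of \eqref{bad} has empty interior, so $d_i\ne t$ at generic $y$. Call $i$ \emph{bad} if $d_i>t$ and \emph{good} otherwise, and let $b$ be the number of bad $i$. For good $i$, the block $I_i$ is aligned with $\sigma_i$, and Lemma \ref{chart}(c) gives
\begin{equation}\label{good}
DZ\,\one_{I_i,\sigma_i}=e_{(j-1,\sigma_i)} .
\end{equation}
Let $\eta_{\sigma'}$ be the second largest entry of $\eta$. Denote by dots the derivatives in a direction $(s',\dot\eta)$. From \eqref{slope} and \eqref{X},
\begin{equation}\label{diff}
\dot t=\dot\eta_\sigma-\dot\eta_{\sigma'},\qquad \dot z=DZ\,s'-\dot t\,\xi_\sigma,\qquad \dot\zeta=\dot\eta+(\sqrt b\,\dot t+\rho)e_\sigma,
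\end{equation}
where $|\rho|\le\lambda(3\lambda)^j\|\dot z\|\le\Gamma\|\dot z\|$. Put $|s'|_*^2=\sum_I|s'_I|_I^2$, where $s'_I$ is the restriction of $s'$ to the sub-block $I$. By induction, $|s'|_*$ and $\|DZs'\|$ differ by a factor of at most $A_{j-1}$. We also use $A_{j-1}\ge\sqrt R\ge\sqrt2$ and $\Gamma\ge9$.

\emph{Upper bound.} Let $|s|_J=1$. By \eqref{norm}, $s=\alpha\one_J+(s',\dot\eta)$ with $|\alpha|,\,|s'|_*,\,\|\dot\eta\|\le1$, the first term being absent if $J$ is not aligned. By Lemma \ref{chart}(c), that term has an image of norm at most $1$. For the second term, \eqref{diff} gives
\[
|\dot t|\le\sqrt2,\qquad \|\dot z\|\le A_{j-1}+\sqrt{2R}\le3A_{j-1},\qquad \|\dot\zeta\|\le1+\sqrt{2R}+3\Gamma A_{j-1}.
\]
Hence $\|DX_Js\|\le(7+3\Gamma)A_{j-1}\le A_j$.

\emph{Lower bound.} Let $s=(s',\dot\eta)$ and $\nu=\|(\dot z,\dot\zeta)\|$. Since $\dot\zeta_\sigma-\dot\zeta_{\sigma'}=(1+\sqrt b)\dot t+\rho$, we have
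\[
(1+\sqrt b)\,|\dot t|\le2\Gamma\nu .
\]
Define $s''$ by the decomposition
\[
s=\dot t\Big(e_\sigma+\sum_{i\ \rm good}\one_{I_i,\sigma_i}\Big)+\big(s'',\ \dot\eta-\dot t\,e_\sigma\big).
\]
The first term has $|\cdot|_J$-norm at most $\sqrt{R+1}\,|\dot t|$. The vector $\dot\eta-\dot te_\sigma$ is $\dot\zeta$ with its $\sigma$-entry replaced by $\dot\zeta_{\sigma'}$, so its norm is at most $\sqrt2\,\nu$. By \eqref{good} and \eqref{diff},
\[
\|DZs''\|=\Big\|\dot z+\dot t\sum_{i\ \rm bad}e_{(j-1,\sigma_i)}\Big\|\le\nu+\sqrt b\,|\dot t|\le(1+2\Gamma)\nu .
\]
Therefore $|s|_J\le\big(2\Gamma\sqrt{R+1}+\sqrt2+(1+2\Gamma)A_{j-1}\big)\nu\le A_j\nu$.
\end{proof}

We write $X=X_\cI$ and $A=A_k$. The block $\cI$ is aligned with $\sigma$ at every positive multiple of $\one_{\cI,\sigma}$. Letting this multiple tend to $0$ in Lemma \ref{chart}(c), we obtain
\begin{equation}\label{ray}
X(\tau\one_{\cI,\sigma})=\tau e_{(k,\sigma)}\qquad(\tau\ge0,\ |\sigma|=n).
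\end{equation}
The map $\Id-v$ will be a multiple of $X^{-1}$, acting on several copies of $E$.

\section{A Family of Hard Operators}
\subsection{The common part}
Define $G:E\to E$ by
\[
G(y)_{(j,a)}=y_{(j,a)}-\max_\sigma y_{(j,\sigma)}\quad\text{if }|a|<n,\qquad G(y)_{(j,a)}=y_{(j,a)}\quad\text{if }|a|=n,
\]
where $\sigma$ runs over the exits of the $j$-block with root $a$. Let $S$ be the symmetric linear operator given by
\[
\langle Ss,s\rangle=\sum_{(j,a)\in\cI,\ j\ge1}\big(s_{(j,a)}-s_{(j-1,a)}\big)^2 .
\]
The map $G$ is $2$-Lipschitz, and $\|S\|\le4$.

At generic $y$ we form a multigraph on $\cI\cup\{*\}$, where $*$ is an extra vertex. It has four kinds of edges:
\begin{itemize}
\item a \emph{link} joins each $(j,a)$ with $|a|<n$ to the leader of the $j$-block with root $a$;
\item a \emph{rung} joins each $(j,a)$ with $j\ge1$ to $(j-1,a)$;
\item a \emph{pin} joins each index that is not a leader to $*$;
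\item an \emph{end} joins each $(j,a)$ with $|a|=n$ to $*$.
\end{itemize}
With the convention $s_*=0$, let $P(s)$ be the sum of $(s_q-s_{q'})^2$ over all edges $qq'$.

\begin{lemma}\label{energy}
At generic $y$ and for all $s\in E$,
\[
\langle(DG+S)s,s\rangle\ge\tfrac12P(s)\qquad\text{and}\qquad |s|_y^2\le4k^2R^2P(s).
\]
\end{lemma}
\begin{proof}
The links split each level into disjoint chains. Each chain finishes at a word of length $n$, and each non-leader starts a chain. If $s$ takes the values $s_1,\dots,s_r$ along a chain, then this chain contributes
\[
\sum_{i<r}s_i(s_i-s_{i+1})+s_r^2=\tfrac12\Big(s_1^2+\sum_{i<r}(s_i-s_{i+1})^2+s_r^2\Big)
\]
to $\langle DG\,s,s\rangle$. The operator $S$ accounts for the rungs, and the first inequality follows.

Let $J$ be a $j$-block with $j\ge1$. Let $P_J$ be the part of $P(s)$ coming from the links, rungs and pins with endpoints in $J\cup\{*\}$. The links inside $J$ split its indices of level $j-1$ into chains of at most $R$ vertices. All of these chains start at non-leaders, except the one that starts at the leader of the sub-block having the same root as $J$. This \emph{principal chain} consists of the leaders $(j-1,\sigma_1),\dots,(j-1,\sigma_R)$ for some exit $\sigma$. If $J$ is aligned, then it is aligned with this $\sigma$.

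\emph{Claim. If $J$ is not aligned, then its leader and every vertex of its principal chain are joined to $*$ by paths of at most $j(R+1)$ edges counted in $P_J$.}

Suppose first that the leader is $(j,\sigma')$ with $\sigma'\ne\sigma$. The principal chain reaches $*$ through the rung and the pin at $(j,\sigma)$. The leader reaches $*$ through its rung, the non-principal chain containing $(j-1,\sigma')$, and the pin at the start of that chain. These paths have at most $R+1$ edges. Suppose next that the leader is $(j,\sigma)$. Then some $I_i$ is not aligned, which forces $j\ge2$. Its leader $(j-1,\sigma_i)$ is within $R$ edges of all the vertices in question, and within $(j-1)(R+1)$ edges of $*$ by induction. The claim follows.

For an index $q\in J$ of level $j-1$, let $\pi(q)$ be the leader of $J$ if $J$ is aligned and $q$ lies on its principal chain, and let $\pi(q)=*$ otherwise. For $q$ of level $k$ let $\pi(q)=*$. Put $\chi_q=\one_B$ if $q$ is the leader of an aligned block $B$, and $\chi_q=e_q$ otherwise. By induction on the level, $\chi_q$ is the indicator of those $q'$ for which $q$ occurs in the sequence $q',\pi(q'),\pi^2(q'),\dots$. Telescoping gives $s=\sum_q(s_q-s_{\pi(q)})\chi_q$, whence
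\[
|s|_y^2\le\sum_{q\in\cI}(s_q-s_{\pi(q)})^2 .
\]

We bound the terms with $q\in J$ of level $j-1$ by applying the Cauchy--Schwarz inequality along paths. The non-principal chains, together with their pins, are edge-disjoint, so they contribute at most $R^2P_J$ in total. Each of the $R$ vertices $q$ of the principal chain is within $j(R+1)$ edges of $\pi(q)$: by the claim if $J$ is not aligned, and through the chain and one rung if it is. The total is at most $(R^2+jR(R+1))P_J\le3kR^2P_J$.

For each of the $k$ levels $j\ge1$, the sum of $P_J$ over the $j$-blocks is at most $P(s)$. The terms with $q$ of level $k$ are bounded by the ends. Thus $|s|_y^2\le(3k^2R^2+1)P(s)$.
\end{proof}

\subsection{The hidden part}
Put $\beta=3(k+1)$ and $M=384\beta k^2R^2n$, and assume $m\ge M$. For $z\in\R^m$, let $\theta(z)$ be the mean of the $M$ largest entries of $z$, and define
\[
u(z)_c=\frac{M}{M-1}\,\big(z_c-\theta(z)\big)^+ .
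\]
This PA map has the following properties.
\begin{itemize}
\item[(u1)] $u(z)$ has fewer than $M$ nonzero entries, and $u(\tau e_c)=\tau e_c$ for $\tau\ge0$.
\item[(u2)] $u$ is $\frac M{M-1}$-Lipschitz. Indeed, up to this factor, $Du$ keeps $M$ coordinates, subtracts their mean, and then discards some of them.
\item[(u3)] If $z$ is generic and $z_c$ is its largest entry, then $\|Du\,e_c-e_c\|\le(M-1)^{-1/2}$. Indeed, $Du\,e_c-e_c$ has fewer than $M$ nonzero entries, all equal to $-1/(M-1)$.
\end{itemize}

Let $T\ge1$ and $H=E^T$. The maps $X,G,S$ act on each copy of $E$ separately, and $P(s)$ and $|s|_y^2$ are summed over the copies. Then \eqref{size} and Lemmas \ref{metric} and \ref{energy} remain valid on $H$. Let $y^0$ be the orthogonal projection of $y\in H$ onto level $0$. Let $u(y)$ be the vector supported on level $0$ that is obtained by applying $u$ in every $0$-block.

A \emph{secret} is a tuple $\omega=(\omega^1,\dots,\omega^T)$ of words of length $n$, which we also read as a string of $nT$ letters. Let $p_1,\dots,p_{nT}$ be the level-$0$ indices of the successive nonempty prefixes of $\omega^1$ in the first copy, then of $\omega^2$ in the second copy, and so on. The first $i-1$ letters determine the $0$-block of $p_i$, and the $i$-th letter determines the position of $p_i$ in it.

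Let $U$ be the linear map with
\[
Ue_{p_i}=e_{p_{i+1}}\ \text{ if }n\nmid i,\qquad Ue_{p_i}=\tfrac12e_{p_{i+1}}\ \text{ if }n\mid i\text{ and }i<nT,\qquad Ue_{p_{nT}}=0,
\]
which fixes all other basis vectors. Let $V$ be the linear map that sends $e_{p_{n\tau}}$ to $\sum_{j=0}^ke_{(j,\omega^\tau)}$ in copy $\tau$, for $1\le\tau\le T$, and annihilates all other basis vectors. Then $\|U\|\le1$ and $\|V\|\le\sqrt{k+1}$. Define
\begin{equation}\label{g}
g_\omega(y)=G(y)+Sy+\beta\big(y^0-Uu(y)-e_{p_1}\big)-Vu(y).
\end{equation}

\begin{lemma}\label{operator}
The map $g_\omega$ vanishes at $y^*=(2^{1-\tau}\one_{\cI,\omega^\tau})_{\tau=1}^T$. At generic $y$ and for all $s\in H$,
\[
\langle Dg_\omega s,s\rangle\ge\frac{|s|_y^2}{32k^2R^2},\qquad \|Dg_\omega s\|\le5\beta\sqrt{k+1}\,|s|_y .
\]
\end{lemma}
\begin{proof}
By (u1), $u(y^*)=(y^*)^0$. Moreover $(\Id-U)(y^*)^0=e_{p_1}$, $Sy^*=0$ and $G(y^*)=V(y^*)^0$. Hence $g_\omega(y^*)=0$.

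\emph{Monotonicity.} Put $\dot u=Du\,s$ and $\Sigma=\sum_\tau\dot u_{p_{n\tau}}^2$. We have $\|U\dot u\|^2\le\|\dot u\|^2-\frac34\Sigma$, and (u2) gives $\|\dot u\|^2\le(1+6/M)\|s^0\|^2$. Therefore
\[
\langle s^0-U\dot u,s\rangle\ge\tfrac12\big(\|s^0\|^2-\|U\dot u\|^2\big)\ge\tfrac38\Sigma-\tfrac3M\|s\|^2 .
\]
The vector $V\dot u$ is supported on words of length $n$, so the ends give
\[
|\langle V\dot u,s\rangle|\le\sqrt{(k+1)\Sigma\,P(s)}\le(k+1)\Sigma+\tfrac14P(s).
\]
Since $\frac38\beta\ge k+1$, Lemma \ref{energy} and \eqref{size} yield
\[
\langle Dg_\omega s,s\rangle\ge\tfrac14P(s)-\frac{3\beta}M\|s\|^2\ge\Big(\frac1{16k^2R^2}-\frac{12\beta n}M\Big)|s|_y^2=\frac{|s|_y^2}{32k^2R^2}.
\]

\emph{Lipschitz bound.} The Euclidean operator norm of $Dg_\omega$ is at most $6+3\beta+2\sqrt{k+1}\le5\beta$. Now fix $j\ge1$, and let $s=\sum_J\alpha_J\one_J$ be a combination of rays of aligned $j$-blocks with $\sum\alpha_J^2=1$. It suffices to show that $\|Dg_\omega s\|\le5\beta$. The assertion then follows from \eqref{norm} and the Cauchy--Schwarz inequality, applied to $r$ and the $k$ levels.

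If $J$ has root $a$ and is aligned with $\sigma$, then
\[
DG\,\one_J=\sum_{i=0}^j\big(e_{(i,\sigma)}-e_{(i,a)}\big),
\]
where the terms $e_{(i,a)}$ are omitted if $a$ is empty. Also $S\one_J=e_{(j,\sigma)}-e_{(j+1,\sigma)}$ if $(j+1,\sigma)\in\cI$, and $S\one_J=0$ otherwise. Distinct $j$-blocks in a copy have distinct roots and distinct exits. Hence $\|DG\,s\|\le2\sqrt{k+1}$ and $\|Ss\|\le\sqrt2$.

The vector $s^0$ is supported on leaders and $\|s^0\|^2\le n\le M-1$, so (u3) gives $\|\dot u-s^0\|\le1$. The indices $p_i$ in the support of $\one_J$, if there are any, form a consecutive run $p_i,\dots,p_{i'}$ within one copy. Thus $(\Id-U)\one_J^0$ is either $0$ or $e_{p_i}-Ue_{p_{i'}}$. The runs of distinct blocks are disjoint, so $\|(\Id-U)s^0\|\le2$ and $\|s^0-U\dot u\|\le3$. Each ray contains at most one of the indices $p_{n\tau}$, so $\|Vs^0\|\le\sqrt{k+1}$ and $\|V\dot u\|\le2\sqrt{k+1}$. Altogether,
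\[
\|Dg_\omega s\|\le4\sqrt{k+1}+\sqrt2+3\beta\le5\beta .\qedhere
\]
\end{proof}

\section{The Lower Bound}
\begin{theorem}\label{main}
Let $l>1$ and $\delta\in(0,1)$. There is $\kappa_0=\kappa_0(l,\delta)$ such that, for every $\kappa\ge\kappa_0$ and every integer $N\ge1$, there exist a Euclidean space $H$, a single PA map $v:H\to H$, and a finite family $\mathcal F$ of PA maps with the following properties.
\begin{itemize}
\item[\rm(i)] For every $f\in\mathcal F$, Assumptions 1--3 hold with $C=H$, the given $l$, $L=1$ and $\gamma=(1+l)/\kappa$.
\item[\rm(ii)] Let $x_0=0$ and let $f$ be uniformly distributed in $\mathcal F$. For every algorithm with $N$ evaluations, with probability at least $0.99$,
\[
\|\hat x-x^*\|\ge\tfrac12\,2^{-N/\kappa^{2-\delta}}\|x_0-x^*\|>0 .
\]
\end{itemize}
Consequently, a method that achieves $\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$ with probability at least $1/2$ on all problems with these constants, in every dimension, needs at least $\kappa^{2-\delta}\log_2\frac1{2\varepsilon}$ evaluations of $f$.
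\end{theorem}
\begin{proof}
Choose $k$ with $2k/(k+10)>2-\delta$. Put $R=\lfloor\kappa^{2/(k+10)}\rfloor$ and $n=R^k$, so that $n\ge\kappa^{2-\delta}$ for large $\kappa$. Take $\beta$ and $M$ as in Section 4, and set
\[
T=\lfloor N/n\rfloor+1,\qquad m=100\,(NnTM+1).
\]
On $H=E^T$ define
\[
v=\Id-\frac{l-1}{2\sqrt n\,A}\,X^{-1},\qquad f_\omega=\frac{g_\omega\circ X^{-1}}{5\beta\sqrt{k+1}\,A},
\]
and let $\mathcal F$ consist of all the maps $f_\omega$. The map $v$ does not depend on $\omega$.

(i) By \eqref{size} and Lemmas \ref{metric} and \ref{operator}, Lemma \ref{global} applies with
\[
c_1=2\sqrt n\,A,\qquad c_2=5\beta\sqrt{k+1}\,A,\qquad c_3=(32k^2R^2A^2)^{-1}.
\]
So $f_\omega$ is $1$-Lipschitz, $\Id-v$ is $(l-1)$-Lipschitz, and $v$ is $l$-Lipschitz. The inverse of $\Id-v$ is PA, hence Lipschitz. The pair $(f_\omega,\Id-v)$ is strongly monotone with modulus $\gamma_0=(l-1)c_3/(c_1c_2)$. Since $A^4=R^2(9\Gamma)^{4k}$,
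\[
\frac{1+l}{\gamma_0}=c(k,l)\,R^{k/2+4}(1+\ln R)^{2k(k+1)},
\]
where $c(k,l)$ depends only on $k$ and $l$. For large $\kappa$ this is at most $R^{k/2+5}\le\kappa$. Thus $\gamma_0\ge(1+l)/\kappa$, and the threshold $\kappa_0$ does not depend on $N$.

(ii) Let the $nT$ letters of $\omega$ be independent and uniform. Evaluating $f_\omega$ at $x$ is equivalent to evaluating $g_\omega$ at $y=X^{-1}(x)$. By \eqref{g},
\[
g_\omega(y)=g^\circ(y)-\beta e_{p_1}+\sum_{i=1}^{nT}u(y)_{p_i}\,h_i,\qquad h_i=\big(\beta(\Id-U)-V\big)e_{p_i},
\]
where $g^\circ(y)=G(y)+Sy+\beta(y^0-u(y))$ does not depend on $\omega$. The vector $h_i$ involves no letter after the $(i+1)$-st.

Consider a simulated run in which the $t$-th query $y_t$ is answered with the sum restricted to $i<t$. By induction, $y_t$ is a function of the seed and the first $t-1$ letters, and the output is a function of the seed and the first $N$ letters.

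Let $i\ge t$. Given the seed and the first $i-1$ letters, both $y_t$ and the $0$-block of $p_i$ are fixed, and $p_i$ is uniform among the $m$ indices of that block. By (u1), the event $u(y_t)_{p_i}\ne0$ has probability at most $M/m$. If none of these events occurs, all simulated answers are correct. So the true run and the simulated run coincide outside an event of probability at most $NnTM/m$.

By Lemma \ref{operator} and \eqref{ray}, the solution is
\[
x^*=X(y^*)=\big(2^{1-\tau}e_{(k,\omega^\tau)}\big)_{\tau=1}^T,\qquad 1\le\|x^*\|^2\le\tfrac43 .
\]
In particular, distinct secrets give distinct operators. Since $nT>N$, the simulated output does not depend on the last letter. Varying that letter produces $m$ solutions at mutual distance $\sqrt2\,2^{1-T}$, and at most one of them is at distance less than $2^{1-T}/\sqrt2$ from the simulated output. Hence, with probability at least $1-(NnTM+1)/m=0.99$,
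\[
\|\hat x-x^*\|\ge\frac{2^{1-T}}{\sqrt2}\ge\sqrt{\tfrac38}\;2^{-N/n}\|x^*\|\ge\tfrac12\,2^{-N/\kappa^{2-\delta}}\|x^*\| .\qedhere
\]
\end{proof}

\begin{remark}
For $C=H$, problem \eqref{qvi} is the equation $f(x)=0$, and \eqref{alg} is the derivative-free method of \cite[Section 5]{ACL}. The exponent of that method is therefore optimal as well. Theorem \ref{main} also holds, with the same proof, for any closed convex $C$ that contains the points $(\Id-v)(x^*)$ of all members of $\mathcal F$. The nonnegative orthant is one example.
\end{remark}

\section{Two Cases in Which Acceleration Is Possible}
Theorem \ref{main} uses a nonlinear $v$ and requires $l>1$. We now show that it can be extended neither to linear $v$ nor to $l<1$. Both statements follow from Tseng's method \cite{T}. The first uses the substitution of \cite{W,AL,ACL}. The second uses a monotone-plus-skew formulation as in \cite{BC}, with an extra term that makes it strongly monotone. A different Tseng-type method for pairs with a linear auxiliary operator is studied in \cite{LMT2}.

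\begin{proposition}\label{fast}
Let Assumptions 1--3 hold and let $\varepsilon\in(0,1/2)$. A point with $\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$ can be computed with the following number of evaluations of $f$ and projections onto $C$:
\begin{itemize}
\item[\rm(i)] $O\big(q\kappa\log(q/\varepsilon)\big)$, where $q=\frac{1+l}{1-l}$, if $l<1$;
\item[\rm(ii)] $O\big(\kappa\log(1/\varepsilon)\big)$, if $v$ is linear. This method uses $v$ and its adjoint, but not $(\Id-v)^{-1}$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $F$ be $\mu$-strongly monotone and $\Lambda$-Lipschitz, let $\mathcal B$ be maximal monotone, and let $0\in(F+\mathcal B)z^*$. With $h=1/(2\Lambda)$, Tseng's step is
\[
\bar z=(\Id+h\mathcal B)^{-1}(z-hFz),\qquad z'=\bar z-h(F\bar z-Fz).
\]
Here $z-z'\in h(F+\mathcal B)\bar z$ and $\|z'-\bar z\|\le\frac12\|z-\bar z\|$. Hence
\begin{align*}
\|z'-z^*\|^2&=\|z-z^*\|^2-\|z-\bar z\|^2+\|z'-\bar z\|^2-2\langle z-z',\bar z-z^*\rangle\\
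&\le\|z-z^*\|^2-\tfrac34\|z-\bar z\|^2-\tfrac\mu\Lambda\|\bar z-z^*\|^2\le\big(1-\tfrac{\mu}{4\Lambda}\big)\|z-z^*\|^2 .
\end{align*}

(i) Take $F=f\circ w^{-1}$ and $\mathcal B={\rm N}_C$, and start at $w(x_0)$. We may take $\mu=\gamma/(1+l)^2$ and $\Lambda=L/(1-l)$, so $\Lambda/\mu=q\kappa$. Returning to the variable $x$ multiplies the relative error by at most $q$.

(ii) Put $W=w/(1+l)$, $\tilde f=f/L$ and $\tilde C=C/(1+l)$. On $H\times H$ define
\[
F(x,p)=\Big(W^*\big(\tilde f(x)+p\big),\ -Wx+\kappa^{-1}\big(\tilde f(x)+p\big)\Big),\qquad \mathcal B(x,p)=\{0\}\times{\rm N}_{\tilde C}^{-1}(p).
\]
The point $(x^*,-\tilde f(x^*))$ is a zero of $F+\mathcal B$. The resolvent of $h\mathcal B$ sends $(x,p)$ to $(x,\,p-h\,{\rm proj}_{\tilde C}(p/h))$. Since $\|W\|\le1\le\kappa$, the map $F$ is $3$-Lipschitz. Writing $\Delta$ for increments,
\[
\langle\Delta F,(\Delta x,\Delta p)\rangle=\langle\Delta\tilde f,W\Delta x\rangle+\kappa^{-1}\langle\Delta\tilde f+\Delta p,\Delta p\rangle\ge\frac{\|\Delta x\|^2+\|\Delta p\|^2}{2\kappa}.
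\]
So we may take $\Lambda/\mu=6\kappa$. The starting point $(x_0,-\tilde f(x_0))$ is within $\sqrt2\,\|x_0-x^*\|$ of the zero, and the bound follows.
\end{proof}

\section{Conclusions}
For every fixed $l>1$, the exponent $2$ of the condition number in the rate of Adly, Cojocaru and Le is the best possible among dimension-free methods that use values of $f$. This remains so with randomization and full knowledge of the moving set. For linear $v$, or for fixed $l<1$, the exponent drops to $1$.

Several questions remain. We have not settled the borderline case $l=1$, nor whether the loss $\kappa^{\delta}$ can be removed. Our examples are nonsmooth and their dimension exceeds $m^n$. The theorem therefore says nothing about methods that use derivatives of $f$, or about dimensions polynomial in $\kappa$.

\end{document}
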